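# How Many Shots Does Empirical Privacy Estimation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Random canary clients yield an estimate of the privacy of a federated model from one training run, with no knowledge of the task. Andrew et al. (2024) proved this estimate correct for one round of the Gaussian mechanism. We determine the cost of an estimate that is correct on every task after $T\ge2$ rounds. We consider plain DP-FedAvg with arbitrary clipped client updates, a target user who submits a fixed update, and auditors who choose their canaries before each run. Fix the noise level and cohort size. For small $\alpha$ and sufficiently large dimension $d$, estimating the best membership advantage on the final model to within $\alpha$ takes
$$d^{\Theta(T\log(1/\alpha))}$$
training runs. The lower bound is unconditional and needs only one adversarial client. It holds even if the auditor inserts arbitrarily many canaries and sees every checkpoint and noise vector. The upper bound is attained by a computationally inefficient estimator that uses at most one random canary per run and sees only final models.

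## 1 Introduction

Federated learning (FL) is commonly protected with differential privacy (DP) by clipping client updates and adding Gaussian noise to their sum (McMahan et al., 2018). The usual analysis assumes that every intermediate model is public. If only the final model is released, the privacy loss can be much smaller, by an amount that depends on the task. It is natural to try to measure that amount.

Andrew et al. (2024) proposed an inexpensive measurement. Canary clients submit isotropic random updates, and the cosines between these updates and the final model are converted into an estimate of $\varepsilon$. The method needs one run and no access to client data. Its authors do not present it as a formal bound. They suggest that their attack may be optimal under suitable assumptions, and they invite attacks on mechanisms to which it assigns a small $\varepsilon$.

A counterexample to the cosine statistic would leave open whether better canaries, a better statistic or a few more runs could repair it. We study all these options together. Our results hold as $d\to\infty$, for the training and auditing models of Section 2.

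- **Two rounds already require many runs.** Accuracy $\alpha$ on every task requires $d^{\Omega(T\log(1/\alpha))}$ runs, for every $T\ge2$ and small $\alpha$ (Theorem 3.3).
- **The hidden loss can be almost the whole analytical bound.** Suppose the target participates once, in the second half of training. At a fixed noise level, $O(\log T)$ clients per round can make the final model nearly as revealing as all iterates. For $d^{\Omega(T)}$ runs, they are indistinguishable from clients who send random vectors (Theorem 4.1).
- **Random canaries attain the optimal exponent, up to a constant factor.** With $d^{O(T\log(1/\alpha))}$ runs they determine the leakage of the worst fixed update against the best attack, without convexity or smoothness assumptions (Theorem 5.3).

The lower bound rests on the same near-orthogonality as the one-shot method. Consecutive iterates of one run are strongly correlated, while iterates of different runs are almost orthogonal. A random polynomial of degree about $T$ therefore varies slowly within a run and looks freshly sampled in each new run. A client can use it to write a message that survives the DP noise and that an auditor cannot see.

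These are worst-case results. They do not affect the validity of empirical *lower* bounds on $\varepsilon$, and they do not show that natural tasks hide leakage.

## 2 Background and related work

**Differential privacy.** For distributions $P,Q$ and $\varepsilon\ge0$, let
$$D_\varepsilon(P,Q)=\sup_A\max\{P(A)-e^\varepsilon Q(A),\ Q(A)-e^\varepsilon P(A)\}.$$
A mechanism is $(\varepsilon,\delta)$-DP if this is at most $\delta$ for its outputs on adjacent datasets. The value $D_0$ is the total variation (TV) distance, which equals the best membership inference advantage.

**Private federated learning.** We study DP-FedAvg with a fixed clip norm, learning rate and normalization, and no momentum. After rescaling and subtracting the public initialization,
$$\theta_0=0,\qquad \theta_t=\theta_{t-1}+u_t+v_t+\sigma Z_t,\qquad t\in[T],\tag{1}$$
with independent $Z_t\sim\mathcal N(0,I_d)$. Here $u_t$ is the sum of the $B\ge1$ clipped client updates, and $v_t$ is the sum of any inserted updates. A *task* $U$ specifies each $u_t$ as an arbitrary, possibly randomized, function of $\theta_{t-1}$ with $\|u_t\|\le B$. No state passes between rounds except through the model.

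A target user submits a unit vector $c$ in a random set of rounds $S\sim\Pi$, independent of everything else. Let $P_c$ be the law of $\theta_T$ when $v_t=c\,\mathbf 1\{t\in S\}$. Thus $P_0$ is the law without the user.

**Definition 2.1 (Final-model privacy curve).** $\delta_U(\varepsilon)=\sup_{\|c\|=1}D_\varepsilon(P_c,P_0)$.

Write $\delta_{\rm lin}$ for the curve of the task $u_t=0$, which is also the curve for linear losses. Write $\delta_{\rm all}$ for the curve obtained by releasing every $v_t+\sigma Z_t$. Post-processing gives $\delta_U\le\delta_{\rm all}$. For participation in one fixed round, $\delta_{\rm all}$ and $\delta_{\rm lin}$ are the curves of Gaussian mechanisms with noise $\sigma$ and $\sigma\sqrt T$, respectively.

**Privacy auditing.** An *auditor* knows $d,T,B,\sigma,\Pi$, but not the task. Before each run it chooses $v_1,\dots,v_T\in\mathbb R^d$, of any norm, using everything it saw in earlier runs. It then observes every $\theta_t$, $u_t$ and $Z_t$. Its computation is unrestricted.

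**Definition 2.2 (Run complexity).** $N^*(\alpha)$ is the least $N$ such that, for every $\Pi$, some auditor with $N$ runs estimates $\delta_U(0)$ to within $\alpha$, with probability at least $2/3$, on every task $U$.

Steinke et al. (2023) obtain lower bounds on $\varepsilon$ from one run, and Keinan et al. (2025) study the limits of that procedure. Modi et al. (2026) propose the audited value as a metric for algorithm design.

It is known that final models can leak more than $\delta_{\rm lin}$. Annamalai (2024), Cebere et al. (2025) and Steinke et al. (2025) construct tasks that store information about the trajectory in the parameters. We borrow this idea and add concealment from auditors.

Gilbert and McMillan (2018) prove lower bounds for verifying arbitrary black-box mechanisms. Sun and He (2025) and Bell et al. (2025) hide privacy violations under cryptographic assumptions by corrupting the implementation. Our server follows (1) exactly, which is what makes a matching upper bound possible. We know of no earlier characterization of the run complexity in this setting. Table 1 compares the constructions.

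| | Adversarial component | Concealment |
|---|---|---|
| Annamalai (2024); Cebere et al. (2025); Steinke et al. (2025) | loss or data | not addressed |
| Sun and He (2025) | noise sampler | computational |
| Bell et al. (2025) | training algorithm | computational |
| This paper | client updates | statistical |

*Table 1: Constructions with unexpectedly large privacy loss.*

## 3 A keyed client that passes for a random canary

We begin by hiding a message in a single round. Write $\hat z=z/\|z\|$. A *key* of degree $p$ is a tensor $J\in(\mathbb R^d)^{\otimes p}$ with independent standard normal entries. For a unit vector $x$, define
$$F(x)=\langle J,x^{\otimes p}\rangle,\qquad G(x)=F(x)\,x+p^{-1/2}(I-xx^\top)\nabla F(x).$$
The function $F$ is the spherical $p$-spin Hamiltonian. The vector $G(x)$ is its gradient, rescaled to be standard Gaussian.

A step along $\pm G$ raises or lowers $F$, and so records a bit. Embedding along the gradient of a polynomial detector is an idea from side-informed watermarking (Furon, 2007; see also Costa, 1983).

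> **Algorithm 1: A keyed round $t\ge2$**
>
> **Input:** model $\theta_{t-1}$, message $s_t\in\{\pm1\}^m$, keys $J_{t,1},\dots,J_{t,m}$.
> 1. If $\|\theta_{t-1}\|^2\le\sigma^2(t-1)(d+\sqrt d\log d)$, set $H=m^{-1/2}\sum_j s_{t,j}\,G_{t,j}(\hat\theta_{t-1})$.
> 2. Otherwise draw a fresh $H\sim\mathcal N(0,I_d)$.
> 3. Return $u_t=B\hat H$.

The norm test stops an auditor from aligning different runs by inserting very large updates.

A *keyed task* $U_J$ uses Algorithm 1 in a fixed set of rounds and has $u_t=0$ in the others. Its keys are independent, drawn once, and reused in every run. The message $s_t$ may depend on $\theta_{t-1}$, on keys of earlier rounds, and on fresh coins.

The corresponding *decoy* always takes Step 2. Its updates are independent random vectors, so by post-processing its privacy curve is at most $\delta_{\rm lin}$.

All parameters other than $d$ are fixed in the statements below. Proofs are deferred to Appendix A.

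**Proposition 3.1.** *Let $p\ge5$. Uniformly over auditors making at most $d^{(p-5)/6}$ runs, the auditor's views of a keyed task with random keys and of its decoy have TV distance $o(1)$.*

Someone who holds the keys can nevertheless read the message after the noise is added.

**Proposition 3.2.** *Consider one run with random keys, in which the inserted updates have norm at most $1$ and are chosen beforehand, independently of the keys. For every keyed round $t$ and $j\in[m]$,*
$$s_{t,j}F_{t,j}(\hat\theta_t)=\lambda_t+\xi+o_P(1),\qquad \lambda_t=\frac B\sigma\sqrt{\frac p{mt}}\Big(1-\frac1t\Big)^{(p-1)/2},$$
*where $\xi\sim\mathcal N(0,1)$ is independent of $(\theta_{t-1},s_t,v_t,Z_t)$.*

Raising the degree by $T$ thus costs at most a constant factor in the last-round signal, while multiplying the number of runs in Proposition 3.1 by $d^{T/6}$. A client who records one bit about $\theta_{T-1}$ gives the following bound.

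**Theorem 3.3.** *For every $\sigma>0$ there is $\alpha_0>0$ such that, for all $B\ge1$, $T\ge2$, $0<\alpha\le\alpha_0$ and sufficiently large $d$,*
$$N^*(\alpha)\ge d^{\,T\log(1/\alpha)/24}.$$
*In the hard tasks, only one client in one round sends a nonzero update.*

## 4 Hiding the full privacy loss in FL

We now let the clients relay a message. Each cohort reads what the preceding cohort wrote, appends a measurement of the current model, and writes the result under its own keys.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $T\ge6$, $\varepsilon\ge0$ and $\alpha\in(0,1/2)$. Suppose the target's rounds always lie in a fixed set $\mathcal R\subseteq[T/2,T]$ of size $r\ge1$, and*
$$B\ge C\sigma\sqrt r\,\Big(\varepsilon+\log\frac{T(\sigma+1/\sigma)}{\alpha}\Big).$$
*For sufficiently large $d$ there is a keyed task such that:*

1. *with probability at least $1-\alpha$ over the keys, $\delta_{U_J}(\varepsilon)\ge\delta_{\rm all}(\varepsilon)-\alpha$;*
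2. *auditors with at most $d^{(T-5)/6}$ runs have advantage $o(1)$ in distinguishing it from its decoy, whose curve is at most $\delta_{\rm lin}$.*

For example, let the target participate in one fixed round. Take $T$ large and $\sigma=c_0/\log T$ for a small constant $c_0$. Then one client per round produces membership advantage at least $0.99$, while the decoy has advantage $O(\log T/\sqrt T)$.

Suppose each canary also participates once. The decoy's final model is then a Gaussian mechanism with noise $\sigma\sqrt T$ and data of bounded norm. With $k\to\infty$ canaries and $k=o(d)$, Theorem 3.3 of Andrew et al. shows that the one-shot estimate converges to the $\varepsilon$ of that mechanism. By Proposition 3.1 it has the same limit on the keyed task. This gives an attack of the kind they ask for.

## 5 Many-shot privacy estimation with random canaries

For the upper bound, we show that training can produce only a limited number of essentially different distributions. Let $\mathcal P(T,b)$ be the set of laws of $\sum_{t\le T}(a_t+Z_t)$, where $\|a_t\|\le b$ and $a_t$ depends only on $Z_1,\dots,Z_{t-1}$ and independent coins. After scaling by $\sigma$, this class contains $P_0$ and every $P_c$, with $b=(B+1)/\sigma$.

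Truncating Hermite expansions would give an exponent quadratic in $T$, because the densities can have $L^2$ norm $e^{\Theta(b^2T)}$ relative to a Gaussian. We avoid this loss with an inequality that ignores changes in the length of a vector-valued function.

For $\Psi:\mathbb R^d\to\mathbb R^n$, let $\partial_i^\perp\Psi$ be the component of $\partial_i\Psi$ orthogonal to $\Psi$, and let $\|\nabla^\perp\Psi\|^2=\sum_i\|\partial_i^\perp\Psi\|^2$.

**Proposition 5.1.** *Fix $k,M>0$, and take expectations under $\mathcal N(0,I_d)$. Suppose $\Psi$ is smooth and*
$$\mathbb E\|\Psi\|^2+\mathbb E\|\nabla\Psi\|_F^2\le M,\qquad \|\mathbb E\,\Psi\Psi^\top\|_{\rm op}\le Md^{-k}.$$
*Then $k\,\mathbb E\|\Psi\|^2\le16\,\mathbb E\|\nabla^\perp\Psi\|^2+o(1)$, uniformly in $n$ and $\Psi$.*

We apply this with one coordinate of $\Psi$ for each candidate distribution. If the candidates differ in many directions at once, the noise erases those differences faster than bounded updates can create them.

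**Proposition 5.2.** *There is an absolute constant $C$ such that, for fixed $T\ge1$, $b>0$, $\alpha\in(0,1)$ and sufficiently large $d$, the class $\mathcal P(T,b)$ has an $\alpha$-net in TV whose log-cardinality is at most $d^{\,CT(b^2+\log(2/\alpha))}$.*

A net supplies a list of near-optimal attacks. It remains to evaluate them on the worst update $c$, which random canaries will not approach. We do so by polynomial regression. Let $Y_1,\dots,Y_D$ be an orthonormal basis, under the uniform distribution, for polynomials of degree at most $\ell$ on $\mathbb S^{d-1}$.

> **Algorithm 2: Many-shot estimation of $\delta_U(\varepsilon)$**
>
> 1. Set $\alpha'=\alpha e^{-\varepsilon}/8$ and $\ell=\lceil eT/\sigma^2+2\log(1/\alpha')\rceil$.
> 2. Take an $\alpha'$-net of the possible final-model laws, with densities $q_1,\dots,q_n$. Let $\mathcal A$ consist of the sets $\{q_i>e^\varepsilon q_j\}$.
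> 3. Train $N$ times without canaries. Let $\widehat P_0$ be the empirical law of the final models.
> 4. Train $N$ more times. Run $i$ has one uniform canary $c_i$, participating according to $\Pi$, and final model $\theta^{(i)}$.
> 5. Set $\widehat P_c(A)=\sum_{j\le D}Y_j(c)\cdot\frac1N\sum_iY_j(c_i)\mathbf 1\{\theta^{(i)}\in A\}$.
> 6. Return the maximum of $\widehat P_c(A)-e^\varepsilon\widehat P_0(A)$ and $\widehat P_0(A)-e^\varepsilon\widehat P_c(A)$ over unit $c$ and $A\in\mathcal A$.

The choice of tests in Step 2 follows the minimum-distance method of Yatracos (1985).

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. Fix $T,B,\sigma$, $\varepsilon\ge0$ and $\alpha\in(0,1)$, and let $b=(B+1)/\sigma$. For sufficiently large $d$, Algorithm 2 needs at most*
$$d^{\,CT(b^2+\varepsilon+\log(2/\alpha))}$$
*runs to estimate $\delta_U(\varepsilon)$ to within $\alpha$ with probability at least $2/3$, for every task and every $\Pi$.*

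Taking $\varepsilon=0$ and $\log(1/\alpha)\ge b^2+1$, and combining with Theorem 3.3, gives our main result.

**Corollary 5.4.** *There is an absolute constant $C$ such that, for every $\sigma>0$ and $B\ge1$, all $T\ge2$, all $0<\alpha\le\alpha_0(\sigma,B)$ and sufficiently large $d$,*
$$d^{\,T\log(1/\alpha)/24}\le N^*(\alpha)\le d^{\,CT\log(1/\alpha)}.$$

## 6 Conclusion

The final-model privacy of plain DP-FedAvg, for users with a fixed update, can be measured without knowing the task. Isotropic canaries suffice, but the worst-case number of runs is a power of $d$ whose exponent grows linearly with the number of rounds. Within our auditing model, a guarantee for a cheap estimate must therefore rely on assumptions about the clients.

Our hard clients hold keys with $d^p$ entries, and their updates are not gradients of a standard loss. We leave open how many runs are needed for natural classes of losses, and what auditors gain by changing their canaries during a run.

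## A Proofs of results from the main text

**Preliminaries.** Let $x,y$ be unit vectors and $\rho=\langle x,y\rangle$. Differentiating $\mathbb E F(x)F(y)=\langle x,y\rangle^p$ gives
$$\mathbb E\,\nabla F(x)F(y)=p\rho^{p-1}y,\qquad \mathbb E\,\nabla F(x)\nabla F(y)^\top=p\rho^{p-1}I+p(p-1)\rho^{p-2}yx^\top.$$
Since $G(x)=\big(p^{-1}xx^\top+p^{-1/2}(I-xx^\top)\big)\nabla F(x)$, we obtain $G(x)\sim\mathcal N(0,I)$ and
$$\|\mathbb E\,G(x)G(y)^\top\|_{\rm op}\le p|\rho|^{p-2},\qquad \mathbb E\,G(x)F(y)=\rho^px+\sqrt p\,\rho^{p-1}(y-\rho x).\tag{2}$$

For a vector-valued function $\Psi$ of independent variables, put $\Gamma=\mathbb E\Psi\Psi^\top$ and
$$\operatorname{Ent}(\Psi)=\mathbb E\big[\|\Psi\|^2\log\|\Psi\|^2\big]-\operatorname{tr}(\Gamma\log\Gamma).$$
This is homogeneous of degree two. We use two published inequalities.

- **Subadditivity** (Chen and Tropp, 2014, applied to $\Psi\Psi^\top$ with $\varphi(t)=t\log t$). If $\|\Psi\|^2\log\|\Psi\|^2$ is integrable, then $\operatorname{Ent}(\Psi)\le\sum_i\mathbb E\operatorname{Ent}_i(\Psi)$, where $\operatorname{Ent}_i$ integrates over variable $i$ only.
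- **The Gaussian log-Sobolev inequality** (Gross, 1975). If $\mathbb Eg^2=1$, then $\mathbb E[g^2\log g^2]\le2\mathbb E\|\nabla g\|^2$. This also supplies the integrability needed for subadditivity.

### Proof of Proposition 3.1

Let $\mathsf E_t$ be the experiment in which rounds up to $t$ follow the keyed task and later rounds follow the decoy. Then $\mathsf E_1$ is the decoy and $\mathsf E_T$ is the keyed task. We show by induction that each view is within $o(1)$ of the decoy's.

Suppose round $t$ is keyed. In $\mathsf E_t$, its keys are accessed only through queries $x\mapsto(G_{t,j}(x))_j$, at most one in each of the $N$ runs. Replacing the answers by fresh standard Gaussians makes $H$ a fresh standard Gaussian, whatever the message. This replacement therefore gives $\mathsf E_{t-1}$.

*Queries are nearly orthogonal.* Let $\gamma=\log d/\sqrt d$. Call a query *bad* if its squared inner product with an earlier query exceeds $2\gamma$.

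In the decoy, condition on earlier runs and on all $u_j,v_j$ of the current run. Then $\theta_{t-1}$ is Gaussian with covariance $\sigma^2(t-1)I$. For an earlier query $x$, its squared norm orthogonal to $x$ stochastically dominates $\sigma^2(t-1)\chi^2_{d-1}$. That squared norm is at least $\sigma^2(t-1)d(1-\gamma)$, except with probability $e^{-\Omega(\log^2d)}$. If the norm test also passes, then
$$\langle\hat\theta_{t-1},x\rangle^2\le1-\frac{1-\gamma}{1+\gamma}\le2\gamma.$$
A union bound over $N^2$ pairs shows that a bad query has probability $o(1)$. This event is determined by the view, so by induction it has probability $o(1)$ in $\mathsf E_{t-1}$ too.

*Answers are nearly independent.* Stop both experiments before answering a bad query. Put $\eta=p(2\gamma)^{(p-2)/2}=d^{-(p-2)/4+o(1)}$.

Fix a key and a new query. Let $g$ stack the earlier answers. With the query points held fixed, let $\Sigma$ be the covariance of $G$ at the earlier points, and let $K$ be the cross-covariance with $G$ at the new point. By (2),
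$$\|\Sigma-I\|_{\rm op}\le N\eta=o(1),\qquad \|K\|_{\rm op}^2\le N\eta^2.$$
Queries depend on this key only through earlier answers. Hence in $\mathsf E_t$ the next answer is conditionally $\mathcal N(a,I-Q)$, with $a=K\Sigma^{-1}g$ and $Q=K\Sigma^{-1}K^\top\preceq I/2$. We have
$$\mathrm{KL}\big(\mathcal N(0,I)\,\|\,\mathcal N(a,I-Q)\big)\le\|a\|^2+\operatorname{tr}Q\le4N\eta^2\|g\|^2+2Nd\eta^2.$$
With fresh answers, $\mathbb E\|g\|^2\le Nd$. By the chain rule, the divergence between the stopped experiments is at most $6mN^3d\eta^2\le d^{-1/2+o(1)}$. Pinsker's inequality and the bound on bad queries complete the induction. ∎

### Proof of Proposition 3.2

Each iterate is within $(B+1)T$ of the accumulated noise. So the norm test passes with probability $1-o(1)$, and we work on that event. With $x=\hat\theta_{t-1}$ and $y=\hat\theta_t$, we also have, in probability,
$$\|\theta_t\|/\sqrt d\to\sigma\sqrt t,\qquad \rho=\langle x,y\rangle\to\sqrt{1-1/t}.$$

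Condition on $(\theta_{t-1},s_t,v_t,Z_t)$, which is independent of the round-$t$ keys. Then $H$ is standard Gaussian and linear in those keys, and $y$ is a function of $H$. Gaussian regression on $H$ and (2) give
$$s_{t,j}F_{t,j}(y)=\frac{\langle H,a\rangle}{\sqrt m}+\sqrt{1-\frac{\|a\|^2}m}\;\xi_3,\qquad a=\rho^px+\sqrt p\,\rho^{p-1}(y-\rho x),$$
where $\xi_3$ is standard normal and independent of $H$.

Let $\perp$ denote projection orthogonal to $x$, and write $Z=Z_t$. Set $\xi_1=\langle H,x\rangle$ and $\xi_2=\langle H,Z_\perp\rangle/\|Z_\perp\|$. Then $\xi_1,\xi_2,\xi_3$ are independent standard normals, independent of the conditioning. Moreover,
$$\langle H,y-\rho x\rangle=\frac{B\|H_\perp\|^2/\|H\|+\langle H_\perp,v_t\rangle+\sigma\|Z_\perp\|\xi_2}{\|\theta_t\|}=\frac{B/\sigma+\xi_2}{\sqrt t}+o_P(1).$$
Substituting gives the constant term $\lambda_t$. Since $\|a\|^2=\rho^{2p}+p\rho^{2p-2}(1-\rho^2)$, the limiting squared coefficients of $\xi_1,\xi_2,\xi_3$ sum to one. ∎

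### Proof of Theorem 3.3

It suffices to take $B=1$. Let $S=\{T\}$ and $c=e_1$. Only round $T$ is keyed, with $m=1$ and $p=\lceil\frac12T\log(1/\alpha)\rceil$. The message $s$ is a random sign with conditional mean
$$\sin\Big(\frac{\pi T}{T-1}X\Big),\qquad X=\langle e_1,\theta_{T-1}\rangle.$$

*The key holder's advantage.* Let $i\in\{0,1\}$ indicate the target's presence, and put $Y=X+i+\sigma\langle e_1,Z_T\rangle$. Then $\langle e_1,\theta_T\rangle=Y+o_P(1)$, and $Y$ has the density $q_i$ of $\mathcal N(i,\sigma^2T)$. Given $Y$, the variable $X$ is normal with mean $\frac{T-1}T(Y-i)$ and variance $\sigma^2\frac{T-1}T$. Hence
$$\mathbb E[s\mid Y]=(-1)^i\nu\sin(\pi Y),\qquad \nu=e^{-\pi^2\sigma^2T/(2(T-1))}\ge e^{-\pi^2\sigma^2}.$$
By Proposition 3.2, the pair $(\langle e_1,\theta_T\rangle,\operatorname{sign}F(\hat\theta_T))$ converges in law to the distribution with density
$$(y,z)\mapsto\tfrac12q_i(y)\big(1+(-1)^iz\beta\sin\pi y\big),\qquad \beta=\nu(2\Phi(\lambda_T)-1),$$
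where $\Phi$ is the standard normal distribution function. The TV distance between the two limits is
$$\frac12\int\max\big\{|q_1-q_0|,\ \beta|\sin\pi y|(q_0+q_1)\big\}\,dy.$$
It exceeds $\delta_{\rm lin}(0)$ by
$$\Delta=\int\frac{q_0+q_1}2\Big(\beta|\sin\pi y|-\Big|\tanh\frac{y-1/2}{2\sigma^2T}\Big|\Big)_+dy.$$

Consider the interval $|y-\frac12|\le\min\{\beta\sigma^2T/2,\ \sigma\sqrt T\}$. There the hyperbolic tangent is at most $\beta/4$ in absolute value, and $q_0+q_1=\Omega_\sigma(T^{-1/2})$. On at least half of the interval, $|\sin\pi y|\ge1/2$. Therefore $\Delta=\Omega_\sigma(\beta^2)$.

For small $\alpha$ we have $p\ge T$. Since $(1-1/T)^T\ge1/4$,
$$\lambda_T^2\ge\sigma^{-2}4^{-(p-1)/T}\ge\sigma^{-2}\alpha^{\log2}.$$
So $\Delta=\Omega_\sigma(\alpha^{\log2})$, which is at least $5\alpha$ when $\alpha\le\alpha_0(\sigma)$.

TV distance is convex and is lower semicontinuous under weak convergence. Thus $\mathbb E_J\delta_{U_J}(0)\ge\delta_{\rm lin}(0)+4\alpha$ for large $d$. As $\delta_{U_J}\le1$,
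$$\Pr_J\big[\delta_{U_J}(0)>\delta_{\rm lin}(0)+3\alpha\big]\ge\alpha.$$

*Reduction to distinguishing.* Repeat an $N$-run auditor $O(\log(1/\alpha))$ times and take the median, reducing its failure probability to $\alpha/4$. The output exceeds $\delta_{\rm lin}(0)+\alpha$ with probability at least $3\alpha/4$ on the keyed task, and at most $\alpha/4$ on the decoy. Proposition 3.1 then forces $N\cdot O(\log(1/\alpha))>d^{(p-5)/6}$. For small $\alpha_0$, this exponent is strictly larger than $T\log(1/\alpha)/24$. ∎

### Proof of Theorem 4.1

Use keys of degree $p=T$ in all rounds from $\min\mathcal R$ onward. Part 2 is then Proposition 3.1.

For Part 1, take $c=e_1$, $\zeta=\alpha^2e^{-\varepsilon}/8$ and $L=\log(T(\sigma+1/\sigma)/\zeta)$. The message in round $t$ lists the values $\langle e_1,\theta_j\rangle$ for $j<t$ with $j\in\mathcal R\cup(\mathcal R-1)$. Each value is truncated at magnitude $T+1+\sigma\sqrt{2T\log(4T/\zeta)}$ and rounded to precision $\zeta\sigma^2/(4r)$. With padding, this takes $m=O(rL)$ bits. After the first keyed round, the clients obtain the earlier entries from the signs of $F_{t-1,j}(\hat\theta_{t-1})$.

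Averaged over the keys, each $\hat H$ is uniform, so $\langle e_1,u_t\rangle=o_P(1)$. Truncation therefore occurs with probability at most $\zeta$ for large $d$.

Since $t\ge T/2$, we have $\lambda_t\ge B/(4\sigma\sqrt m)$. By Proposition 3.2, the probability that any bit is misread is at most
$$mTe^{-B^2/(32\sigma^2m)}+o(1)\le\zeta+o(1),$$
provided $C$ is large enough.

Put $X_t=\langle e_1,v_t+\sigma Z_t\rangle$. On the joint space of keys, coins and vectors $v_t+\sigma Z_t$, the log-likelihood ratio of presence to absence is exactly
$$\Lambda=\log\mathbb E_{S\sim\Pi}\exp\Big(\sigma^{-2}\sum_{t\in S}(X_t-\tfrac12)\Big).$$
It is $\sigma^{-2}$-Lipschitz in $(X_t)_{t\in\mathcal R}$ for the $\ell_1$ norm. From $\theta_T$ and the last message, the key holder can therefore compute $\widehat\Lambda$ with $|\widehat\Lambda-\Lambda|\le\zeta$, except with probability $3\zeta$ under either hypothesis.

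Replacing the optimal test $\{\Lambda>\varepsilon\}$ by $\{\widehat\Lambda>\varepsilon\}$ loses
$$\mathbb E_0\big[|e^\Lambda-e^\varepsilon|\,\mathbf 1\{\text{the tests disagree}\}\big]\le(e^\zeta-1)+3\zeta(1+e^\varepsilon)\le\alpha^2.$$
The same bound holds with the hypotheses exchanged. So the nonnegative variable $\delta_{\rm all}(\varepsilon)-\delta_{U_J}(\varepsilon)$ has mean at most $\alpha^2$. Markov's inequality finishes the proof. ∎

### Proof of Proposition 5.1

First consider a function $\psi$ of one Gaussian variable. Put $E=\mathbb E\|\psi'\|^2$ and $E^\perp=\mathbb E\|\partial^\perp\psi\|^2$. We claim that for each $R\ge1$ there is $C_R$ such that, for all $L\ge0$,
$$\operatorname{Ent}(\psi)\le L\big(16E^\perp+6E/R^2\big)+C_RE+e^{-L}\,\mathbb E\|\psi\|^2.\tag{3}$$

By homogeneity, assume $\mathbb E\|\psi\|^2=1$. Let $\mu_0\ge\mu_1\ge\cdots$ be the eigenvalues of $\mathbb E\psi\psi^\top$. The Hermite components of degree below $j$ take values in a subspace of dimension at most $j$. Hence $\sum_{i\ge j}\mu_i$ is at most the Hermite weight in degrees at least $j$. Summing over $j\ge1$ gives $\sum_jj\mu_j\le E$.

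Gibbs' inequality states that $-\sum\mu_j\log\mu_j\le\sum\mu_jw_j+\log\sum e^{-w_j}$. Use it with $w_0=0$ and $w_j=L+j$ for $j\ge1$, and apply the log-Sobolev inequality to $\|\psi\|$. For every $L\ge0$, this gives
$$\operatorname{Ent}(\psi)\le L(1-\mu_0)+3E+e^{-L}.\tag{4}$$
Let $a_R>0$ be a small constant. If $E\ge a_R$, then (4) with $L=0$ gives $\operatorname{Ent}(\psi)\le(3+1/a_R)E$, which implies (3).

Suppose instead that $E<a_R$. Any $g$ with $g(0)=0$ satisfies
$$\mathbb E\|g\|^2\le\mathbb E\|g'\|^2,\qquad \mathbb E\big[x^2\|g\|^2\big]\le2\mathbb E\|g\|^2+4\mathbb E\|g'\|^2\le6\mathbb E\|g'\|^2.\tag{5}$$
The first bound is the Gaussian Poincaré inequality for the odd extensions of the two halves of $g$. The second follows from $\mathbb E[x^2\|g\|^2]=\mathbb E\|g\|^2+2\mathbb E[x\langle g,g'\rangle]$.

By (5), $\|\psi(0)\|$ is within $\sqrt E$ of $1$. By Cauchy–Schwarz, $\|\psi(x)-\psi(0)\|=O_R(\sqrt E)$ on $[-R,R]$. Choose $a_R$ so that $1/2\le\|\psi\|\le2$ on this interval.

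Let $\phi=\psi/\|\psi\|$ on $[-R,R]$, extended continuously by constants. Then $\mathbb E\|\phi'\|^2\le4E^\perp$. The distance from $\psi(x)$ to the line spanned by $\psi(0)$ is at most $2\|\phi(x)-\phi(0)\|$ inside the interval. Outside, it is at most $|x|\,\|\psi(x)-\psi(0)\|/R$. So (5) gives $1-\mu_0\le16E^\perp+6E/R^2$, and (4) yields (3).

Now apply (3) to each coordinate of $\Psi$ with $L=\log d$. By subadditivity,
$$\operatorname{Ent}(\Psi)\le\big(16\,\mathbb E\|\nabla^\perp\Psi\|^2+6M/R^2\big)\log d+(C_R+1)M.$$
The operator norm assumption gives
$$\operatorname{Ent}(\Psi)\ge(k\log d-\log M)\,\mathbb E\|\Psi\|^2-1.$$
Divide by $\log d$, let $d\to\infty$, and then let $R\to\infty$. ∎

### Proof of Proposition 5.2

In this proof, $M$ denotes constants depending only on $T$ and $b$. Set
$$K=\max\{256b^2,\ 8\log(2/\alpha)\},\qquad k=16TK.$$

*Step 1: continuous time.* Realize the $Z_t$ as increments of a Brownian motion $W$. Let $X_\tau=W_\tau+\int_0^\tau a$, where the drift $a$ equals $2a_t$ on $(t-1,t-\frac12]$ and is zero on $(t-\frac12,t]$.

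For $\tau\le T'=T-\frac14$, let $p_\tau$ be the density of $Y_\tau=X_\tau+\frac12Z$, with $Z$ an independent standard Gaussian. Then $p_{T'}$ is the given member of $\mathcal P(T,b)$, and the drift vanishes during the last quarter unit of time. Let $\varphi_\tau$ be the density of $\mathcal N(0,(\tau+\frac14)I)$, and put $f_\tau=p_\tau/\varphi_\tau$.

By Girsanov's theorem, $f_\tau(y)=\mathbb E_Q[\mathcal L\mid Y_\tau=y]$, where $X$ is Brownian under $Q$ and $\mathcal L$ is the likelihood ratio. Since $\int\|a\|^2\le2b^2T$, all positive and negative moments of $\mathcal L$ are bounded independently of $d$.

Under $Q$, given $Y_\tau=y$, the variable $X_\tau$ is $\mathcal N(\kappa y,\frac\kappa4I)$ with $\kappa=\tau/(\tau+\frac14)$. Differentiating this kernel and applying Bessel's inequality gives $\|\nabla f_\tau(y)\|^2\le4\mathbb E_Q[\mathcal L^2\mid Y_\tau=y]$. Jensen's inequality now shows that, for every fixed $q\ge2$,
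$$\int\big(f_\tau^q+f_\tau^{-q}+\|\nabla f_\tau\|^q\big)\varphi_\tau\le M_q.\tag{6}$$

By Itô's formula, $\partial_\tau p=\frac12\Delta p-\nabla\cdot(\mathbf a\,p)$, where $\mathbf a(y)=\mathbb E[a(\tau)\mid Y_\tau=y]$ has norm at most $2b$. Mixtures of such densities satisfy an equation of the same form, and also (6).

Take three solutions $p,p',p''$ with drifts $\mathbf a,\mathbf a',\mathbf a''$, and put $h=p/p''$ and $h'=p'/p''$. Integration by parts gives
$$\frac d{d\tau}\int hh'p''=\int\Big[-\nabla h\cdot\nabla h'+h(\mathbf a-\mathbf a'')\cdot\nabla h'+h'(\mathbf a'-\mathbf a'')\cdot\nabla h\Big]p''.\tag{7}$$
There are no boundary terms. Indeed $X-W$ is bounded, so for fixed $d$ the functions $f_\tau^{\pm1}$ and their derivatives grow at most exponentially.

*Step 2: reweighting a packing.* Let $\{p^\omega\}_{\omega\in\Omega}$ be a finite family whose terminal laws are pairwise more than $\alpha$ apart. We give up some entropy to obtain a small covariance, in the spirit of correlation rounding (Raghavendra and Tan, 2012). Choose a probability vector $w$ maximizing
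$$\mathbb H(w)+d^{4k}\int_0^{T'}\|\bar f_\tau\|_2^2\,d\tau,\qquad \bar f=\sum_\omega w_\omega f^\omega.$$
Here $\mathbb H$ is Shannon entropy, and norms at time $\tau$ are taken under $\varphi_\tau$. Comparison with the uniform vector gives
$$\mathbb H(w)\ge\log|\Omega|-Md^{4k}.\tag{8}$$
The maximizer is interior, because entropy has infinite slope at the boundary.

For a unit vector $z\in\mathbb R^\Omega$, define
$$\Delta_\omega=z_\omega\sqrt{w_\omega}-w_\omega\sum_{\omega'}z_{\omega'}\sqrt{w_{\omega'}},\qquad g=\sum_\omega\Delta_\omega f^\omega=\sum_\omega z_\omega\sqrt{w_\omega}(f^\omega-\bar f).$$
Then $\sum\Delta_\omega=0$, $\sum\Delta_\omega^2/w_\omega\le1$ and $\sum|\Delta_\omega|\le1$. The second-order condition in direction $\Delta$ yields $\int\|g_\tau\|_2^2\,d\tau\le d^{-4k}/2$.

Apply (7) with $p''=\varphi$ and use (6). This shows that $\tau\mapsto\|g_\tau\|_2^2$ is $M$-Lipschitz. Together with the integral bound, it gives $\|g_\tau\|_2^2\le Md^{-2k}$ at every time. By Hölder's inequality,
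$$\int\frac{g_\tau^2}{\bar f_\tau}\,\varphi_\tau\le\|g_\tau\|_2\,\|g_\tau\|_4\,\|1/\bar f_\tau\|_4\le Md^{-k}.\tag{9}$$

*Step 3: contraction.* Put $\bar p=\bar f\varphi$ and $h^\omega=p^\omega/\bar p$, and define
$$V_\tau=\sum_\omega w_\omega\int(h^\omega-1)^2\,\bar p,\qquad I_\tau=\sum_\omega w_\omega\int\|\nabla h^\omega\|^2\,\bar p.$$
Consider $\Psi=\sqrt{\bar f}\,\big(\sqrt{w_\omega}(h^\omega-1)\big)_\omega$. Under $\varphi_\tau$ we have $\mathbb E\|\Psi\|^2=V_\tau$. We also have $\mathbb E\|\nabla^\perp\Psi\|^2\le I_\tau$, since derivatives of the scalar factor $\sqrt{\bar f}$ contribute only in the direction of $\Psi$.

By (6), Hölder's inequality and (9), $\Psi$ satisfies the hypotheses of Proposition 5.1 once the Gaussian is rescaled to unit variance. Rescaling multiplies squared gradients by at most $T$. Hence
$$I_\tau\ge KV_\tau-o(1),$$
uniformly in $\tau$ and in the packing.

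Now apply (7) with $p=p'=p^\omega$ and $p''=\bar p$, and average over $w$:
$$\frac{dV}{d\tau}\le-I+8b\sqrt{(1+V)I}\le-\frac I2+32b^2(1+V)\le-\frac K2V+\frac K8(1+V)+o(1).$$
For large $d$, the right side is negative whenever $V\ge1$. Since $V_0=0$, we have $V\le1$ throughout. In the last quarter unit there is no drift, so $dV/d\tau\le-KV+o(1)$. Therefore
$$V_{T'}\le e^{-K/4}+o(1)\le\alpha^2/2.$$

*Step 4: counting.* At most one terminal law is within $\alpha/2$ of $\bar p_{T'}$ in TV. Every other has $\chi^2$-divergence from it greater than $\alpha^2$. These others therefore have total weight at most $1/2$, and
$$\mathbb H(w)\le\log2+\tfrac12\log|\Omega|.$$
With (8), this gives $\log|\Omega|\le Md^{64TK}$. A maximal packing is a net, which proves the claim. ∎

### Proof of Theorem 5.3

*Bias.* We have $P_c(A)=\mathbb E[L_c\mathbf 1_A(\theta_T)]$, where the expectation is over a run without the canary and
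$$L_c=\mathbb E_{S\sim\Pi}\exp\Big(\sigma^{-1}\sum_{t\in S}\langle c,Z_t\rangle-\frac{|S|}{2\sigma^2}\Big).$$
Truncate the Hermite expansion of $L_c$ in $Z$ at degree $\ell$. The result is a polynomial of degree at most $\ell$ in $c$. Its squared $L^2(Z)$ error is at most
$$\sum_{j>\ell}\frac{(T/\sigma^2)^j}{j!}\le e^{eT/\sigma^2-\ell}\le\alpha'^2.$$

Let $\widetilde L_c$ be the orthogonal projection of $c\mapsto L_c$ onto the span of the $Y_j$. Its squared error, averaged over $c$, is no larger. By rotation invariance, $\mathbb E(L_c-\widetilde L_c)^2$ does not depend on $c$. Cauchy–Schwarz then shows that the projection of $c\mapsto P_c(A)$ is within $\alpha'$ of $P_c(A)$ at *every* unit $c$. This projection is $\mathbb E\widehat P_c(A)$.

*Sampling error.* We have $D\le(d+1)^\ell$, and rotation invariance gives $\sum_jY_j(c)^2=D$. By Hoeffding's inequality and a union bound,
$$N=O\big(D^3\alpha'^{-2}\log(2Dn)\big)$$
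runs suffice for the following to hold with probability at least $2/3$. Every coefficient in Step 5 has error at most $\alpha'/D$, and every $\widehat P_0(A)$ has error at most $\alpha'$. Since $\sum_j|Y_j(c)|\le D$, all estimated probabilities are then within $2\alpha'$ of the truth.

*Restriction to $\mathcal A$.* Approximate $P_c$ and $P_0$ by members of the net. The optimal tests between those members lie in $\mathcal A$. They lose at most $2(1+e^\varepsilon)\alpha'$ when applied to $P_c$ and $P_0$.

The total error is at most $4(1+e^\varepsilon)\alpha'\le\alpha$. Proposition 5.2 bounds $\log n$, which gives the stated number of runs. ∎
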